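\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[ruled]{algorithm2e}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\continuous}{\textsc{Continuous}\xspace}
\newcommand{\discrete}{\textsc{Discrete}\xspace}
\newcommand{\VDD}{\textsc{Vdd-Hopping}\xspace}
\newcommand{\incremental}{\textsc{Incremental}\xspace}
\newcommand{\MinE}{\textsc{MinEnergy}$(G,D)$\xspace}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\Econ}{E_{\mathrm{con}}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Choosing the modes of a schedule:\\
an elementary proof of the approximation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task graph has been mapped onto processors that dissipate power $s^3$ at
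speed~$s$. One speed must be chosen for each task, so as to meet a deadline
with minimum energy. When the available speeds start at $\smin>0$ and are
spaced by~$\delta$, Aupy, Benoit, Dufoss\'e and Robert showed how to
approximate the optimum within $(1+\delta/\smin)^2(1+1/K)^2$, in time
polynomial in the instance size and in~$K$. Their proof relies on
polynomial-time linear programming, and a later one on convex programming.
We give a short proof that needs neither. The algorithm keeps a list of
paths, inserts those that are too long, and deletes those that are too
short. Its analysis consists of a one-variable inequality and a potential
function. The same proof covers arbitrary finite sets of positive speeds,
and replaces $(1+1/K)^2$ by $1+1/K$.
\end{abstract}

\section{Introduction}

Slowing a processor down saves energy, but it delays every task that waits
for the result. Even when the mapping of an application is fixed, the tasks
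therefore compete for the time left before the deadline, and their speeds
have to be chosen together.

Aupy, Benoit, Dufoss\'e and Robert~\cite{ABDR} studied this problem, called
\MinE, with power $s^3$ at speed~$s$. Three of their models concern us here.
\begin{description}
\item[\continuous model.] Every speed in an interval is available.
\item[\discrete model.] Each task runs at a single speed, taken from a
finite list of positive \emph{modes}.
\item[\incremental model.] The modes form an arithmetic progression, with
first term $\smin>0$ and step~$\delta$.
\end{description}
The last two models are NP-hard, and the study culminates in an
approximation theorem, which we take as its main result. With the
\incremental model, the ratio $(1+\delta/\smin)^2(1+1/K)^2$ is achievable on
every directed acyclic graph, in time polynomial in the instance size and
in~$K$~\cite[Theorem~7]{ABDR}. An analogous ratio holds with the \discrete
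model~\cite[Proposition~3]{ABDR}.

We prove both statements from first principles. The argument consists of
Lemma~\ref{lem.price} and the proof of Theorem~\ref{th.main}. It builds no
auxiliary instance and solves no mathematical program: its only subroutines
are a longest-path computation and a binary search. As a by-product, the
lemma also recovers the closed forms of~\cite{ABDR} for continuous speeds
with no lower bound, on rooted trees and, when the maximum speed is not
binding, on series-parallel graphs. We neither use nor reprove the other
theorems of~\cite{ABDR}.

Section~\ref{sec.related} compares our proof with earlier ones, and
Section~\ref{sec.framework} fixes the notation. The lemma and the closed
forms are in Section~\ref{sec.continuous}, and the approximation theorem is
in Section~\ref{sec.discrete}. Section~\ref{sec.conclusion} concludes.

\section{Related work}
\label{sec.related}

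\subsection{Earlier proofs}

The proof in~\cite{ABDR} goes through a fourth model, \VDD, in which a task
may switch between modes. It builds a \VDD instance on a geometric grid of
speeds, solves it as a linear program, and rounds each average speed up to a
mode. A second rounding argument compares the \VDD and \continuous optima.

The simplest earlier proof that we know is due to Simon, Falk, Megow and
Teich~\cite[Theorem~5]{SFMT}. They solve the \continuous problem as a convex
program and round up. Treating the continuous optimum as exactly computed,
they obtain the ratio~$\rho^2$, where $\rho$ is the largest quotient of two
consecutive modes.

In both proofs, rounding is the easy step, and we keep it. The hard step is
to find, in polynomial time, near-optimal speeds that respect the deadline
exactly. Since speeds are capped, even a small overrun cannot always be
repaired by accelerating all tasks uniformly. This step is delegated to a
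linear programming algorithm in~\cite{ABDR}, and to the ellipsoid method
in~\cite{SFMT}. With the solver taken for granted, the argument
of~\cite{SFMT} takes only a few lines. Our simplification is to replace the
solver, and the theory behind it, by two rules and a count of how often they
apply.

\subsection{Prices and potentials}

The ingredients that we combine are classical. Pricing paths is Lagrangian
duality, and Lemma~\ref{lem.price} is its easy half. For time-cost
trade-offs, this point of view goes back to Fulkerson~\cite{Fulkerson} and
Kelley~\cite{Kelley}. Ahuja, Hochbaum and Orlin~\cite{AHO} treat convex costs
with network flow algorithms, and Chen, Chu and Wong~\cite{CCW} adjust such
prices iteratively to size circuits under a delay bound. Our potential is
that of Rosenthal~\cite{Rosenthal} for congestion games, with paths as
players. Requiring a substantial gain in order to bound the number of moves
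is standard in that setting; see Chien and Sinclair~\cite{CS}. We are not
aware of an earlier use of these ideas to prove the approximation theorem.
The equivalent weights of Section~\ref{sec.special} come
from~\cite{ABDR} and, for malleable tasks, from Prasanna and
Musicus~\cite{PM}.

\section{Framework}
\label{sec.framework}

\subsection{Optimization problem}

The \emph{execution graph} $G$ is a directed acyclic graph on tasks
$T_1,\dots,T_n$. Its edges record both the precedence constraints and the
order of the tasks on each processor. Task $T_i$ has weight $w_i>0$, the
deadline is $D>0$, and input numbers are rational. A \emph{path} is a directed
path, possibly a single task, and we write $i\in P$ if $P$ contains~$T_i$.
For positive speeds $s=(s_1,\dots,s_n)$, the energy and the length of a path
are
\[
E(s)=\sum_{i=1}^n w_is_i^2,
\qquad
\len_s(P)=\sum_{i\in P}\frac{w_i}{s_i}.
\]
If each task starts as soon as its predecessors finish, the execution time
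is the largest length of a path. Speeds allowed by the model are thus called
\emph{feasible} if $\len_s(P)\le D$ for all~$P$, and \MinE asks for feasible
speeds of minimum energy. A longest path is found by one pass through $G$ in
topological order.

\subsection{Energy models}

The \continuous model allows all positive speeds in $[\smin,\smax]$. By
convexity of $s\mapsto s^3$, varying the speed within a task would bring no
gain.

The \discrete model allows the modes $0<\smin=v_1<\dots<v_m=\smax$, which are
listed in the input. We set $\rho=\max_j v_{j+1}/v_j$ and
$\alpha=\max_j(v_{j+1}-v_j)$, with $\rho=1$ and $\alpha=0$ if $m=1$. Then
$\rho\le1+\alpha/\smin$.

In the \incremental model, $v_j=\smin+(j-1)\delta$, so that
$\rho\le1+\delta/\smin$. The input gives only $\smin$, $\delta$ and $\smax$,
and $m$ may be exponential in its size. We lower $\smax$ to the largest mode
if necessary.

For an instance with modes, $\Econ$ denotes the optimal energy when all of
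$[\smin,\smax]$ is allowed. It is a lower bound on the optimum of the
instance.

\subsection{Example}

Let a task of weight $6$ precede three independent tasks of weights $3$, $4$
and~$5$, and let $D=2$. At speeds $6,3,4,5$, every task takes one time unit.
Give the three two-task paths the prices $3^3$, $4^3$ and~$5^3$. Since
$3^3+4^3+5^3=6^3$, the power of each task is the total price of the paths
through it, and each priced path has length exactly~$D$. As we show next,
these two facts certify that the speeds are optimal.

\section{The \continuous model}
\label{sec.continuous}

\subsection{Preliminary lemma}

For $p\ge0$, let $x(p)$ be the point of $[\smin,\smax]$ closest to
$p^{1/3}$. Prices $y_P\ge0$ on the paths \emph{induce} the speeds
$x_i=x(p_i)$, where $p_i=\sum_{P\ni i}y_P$.

\begin{lemma}[prices]
\label{lem.price}
If the induced speeds $x$ are positive, then for all feasible speeds~$s$,
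\[
E(x)\le E(s)+2\sum_P y_P\bigl(D-\len_x(P)\bigr).
\]
In particular, $x$ is optimal if it is feasible and all paths of positive
price have length~$D$.
\end{lemma}

\begin{proof}
The function $z\mapsto z^2+2p/z$ has derivative $2(z^3-p)/z^2$, so $x(p)$
minimizes it among the allowed speeds. Hence
$x_i^2+2p_i/x_i\le s_i^2+2p_i/s_i$. Multiplying by $w_i$ and summing gives
\[
E(x)+2\sum_P y_P\len_x(P)\le E(s)+2\sum_P y_P\len_s(P),
\]
and $\len_s(P)\le D$ for all~$P$.
\end{proof}

\subsection{Special execution graphs}
\label{sec.special}

This subsection is not needed for Theorem~\ref{th.main}. We take $\smin=0$,
and recover \cite[Theorems~1--3]{ABDR} by writing down the prices.

A \emph{series-parallel graph} is a single task, a disjoint union
$G_1\parallel G_2$ of two such graphs, or a composition $G_1;G_2$, which adds
an edge from each sink of $G_1$ to each source of~$G_2$. Its \emph{equivalent
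weight} $W$ is, respectively, the weight of the task, $(W_1^3+W_2^3)^{1/3}$,
or $W_1+W_2$. This covers the two-terminal graphs of~\cite{ABDR}. Indeed,
each of them has the precedence order of
$\mathit{source};I;\mathit{sink}$, with $I$ empty or series-parallel, because
their two compositions produce the interiors $I_1\parallel I_2$ and
$I_1;T;I_2$, where $T$ is the merged task. We call a path \emph{complete} if
it runs from a source to a sink.

\begin{proposition}[series-parallel graphs]
\label{prop.spg}
If $G$ is series-parallel, $\smin=0$ and $W/D\le\smax$, then the minimum
energy is $W^3/D^2$.
\end{proposition}

\begin{proof}
For any $z>0$, we price the complete paths, with total price~$z^3$, so that
all $p_i$ are positive and every complete path has length $W/z$ at speeds
$p_i^{1/3}$. For a single task this is immediate. For $G_1\parallel G_2$, use
$zW_j/W$ in~$G_j$. For $G_1;G_2$, use $z$ in both graphs and price each
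concatenation $P_1P_2$ at $y_{P_1}y_{P_2}/z^3$; the $p_i$ are unchanged and
the lengths add up.

Now take $z=W/D$. As $p_i\le z^3\le\smax^3$, the induced speeds are
$x_i=p_i^{1/3}$. They are optimal by Lemma~\ref{lem.price}, and
$E(x)=\sum_i p_iw_i/x_i=\sum_P y_PD=W^3/D^2$.
\end{proof}

Given the decomposition, one pass computes the equivalent weights. A second
pass hands down the values of~$z$, and each task receives its speed. This
takes $O(n)$ arithmetic operations and cube roots.

A rooted tree has the form $T_0;(G_1\parallel\dots\parallel G_r)$, after
reversing time if its edges point towards the root. Forks and joins are
special cases.

\begin{proposition}[trees]
For a rooted tree, $\smin=0$ and any $\smax>0$, the following rule solves
\MinE. If $W/D\le\smax$, use the speeds of Proposition~\ref{prop.spg}.
Otherwise, run $T_0$ at speed $\smax$ and let $D'=D-w_0/\smax$; report
infeasibility if $D'\le0$, and else treat each $G_j$ with deadline~$D'$.
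\end{proposition}

\begin{proof}
In the second case, $W'=W-w_0$ satisfies $W'>\smax D'$. In particular,
$D'<0$ at a leaf, so a failure always exhibits a path that is too long even
at speed~$\smax$.

If the rule succeeds, all complete paths have length~$D$. We show by
induction that the speeds are induced by prices on these paths, of total at
least $\min(\smax,W/D)^3$. The first case was treated above. In the second,
prefix $T_0$ to the priced paths of the subtrees. Since
$(W')^3=\sum_jW_j^3$, the total price is
\[
p_0\ge\sum_j\min(\smax,W_j/D')^3\ge\min(\smax,W'/D')^3=\smax^3,
\]
so $x(p_0)=\smax$. Lemma~\ref{lem.price} gives optimality.
\end{proof}

The equivalent weights are computed only once, so this rule also takes
$O(n)$ operations.

\section{Discrete models}
\label{sec.discrete}

\subsection{The algorithm}

On a general graph, we find the prices in small steps. Let $L$ be the largest
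total weight of a path. The instance is feasible if and only if
$L/\smax\le D$, which we test first. We then choose the units of work and
time so that $L=D=1$: weights are divided by~$L$, and speeds are multiplied
by $D/L$. This changes neither $\rho$ nor any ratio of energies. Now every
path has weight at most~$1$, and $\smax\ge1$.

Let $\eps=1/(3nK)$. Algorithm~\ref{algo} keeps a list $\LL$ of paths, with
repetitions allowed, and $k_i$ denotes the current number of entries that
contain~$T_i$. Each entry stands for a price~$\eps^2$. Let $\sigma(k)$ be the
slowest mode $v$ with $v^3\ge k\eps^2$, or $\smax$ if there is none. In other
words, $\sigma(k)$ is $x(k\eps^2)$ rounded up to a mode, so
\begin{equation}
\label{eq.round}
\min(1,k\eps^2)^{1/3}\;\le\;x(k\eps^2)\;\le\;\sigma(k)\;\le\;\rho\,x(k\eps^2).
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Choice of the modes, in units where $L=D=1$.\label{algo}}
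Start with $\LL$ empty, and apply these rules until neither is possible:\;
\quad\textbf{Insert} a path $P$ of $G$ such that
$\sum_{i\in P}w_i/\sigma(k_i+1)>1$.\;
\quad\textbf{Delete} an entry $P$ of $\LL$ such that
$\sum_{i\in P}w_i/\sigma(k_i)<1-\eps$.\;
Return the speeds $s_i=\sigma(k_i+1)$.\;
\end{algorithm}

\subsection{Approximation result}

\begin{theorem}
\label{th.main}
For any feasible instance of \MinE with the \incremental or \discrete model,
and any integer $K>0$, Algorithm~\ref{algo} returns feasible modes $s$ with
\[
E(s)\le\rho^2\Bigl(1+\frac1K\Bigr)\Econ,
\]
in time polynomial in the instance size and in~$K$. The approximation ratio
is thus at most $(1+\frac{\delta}{\smin})^2(1+\frac1K)$ with the \incremental
model, and at most $(1+\frac{\alpha}{\smin})^2(1+\frac1K)$ with the \discrete
model.
\end{theorem}

\begin{proof}
\emph{The list stays short.}
An inserted path has weight at most $1$ and length greater than~$1$. It
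therefore contains a task $T_i$ with $\sigma(k_i+1)<1$, and then
$k_i+1<\eps^{-2}$ by~\eqref{eq.round}. Charge the new entry to this task. All
entries charged to $T_i$ contain it, so the list now holds fewer than
$\eps^{-2}$ of them. Hence $|\LL|\le n\eps^{-2}$ at all times.

\medskip\noindent
\emph{The algorithm stops.}
The potential
\[
\Phi=\sum_{i=1}^n\sum_{k=1}^{k_i}\frac{w_i}{\sigma(k)}\;-\;|\LL|
\]
starts at~$0$. The two rules say precisely that an insertion increases
$\Phi$, and that a deletion increases it by more than~$\eps$.
By~\eqref{eq.round}, $\sigma(k)\ge\eps$ for $k\ge1$, so
\[
\Phi\le\frac1\eps\sum_ik_iw_i\le\frac{|\LL|}{\eps}\le n\eps^{-3}.
\]
There are thus at most $n\eps^{-4}$ deletions, and at most
$n\eps^{-4}+n\eps^{-2}$ insertions. Each step needs one longest-path
computation and one scan of~$\LL$. The values of $\sigma$ are found by binary
search among the modes, and each length is a sum of at most $n$ rationals of
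polynomial size. The total time is polynomial.

\medskip\noindent
\emph{The output is feasible and near-optimal.}
At the end no insertion is possible, so $s$ meets the deadline. Give each
entry of $\LL$ the price $\eps^2$. The total price is at most~$n$, and the
induced speeds are $x_i=x(k_i\eps^2)\le\sigma(k_i)$. No deletion is possible,
so $\len_x(P)\ge1-\eps$ for every entry~$P$. Lemma~\ref{lem.price}, applied
against optimal continuous speeds, gives
\[
E(x)\le\Econ+2n\eps.
\]
Adding $\eps^2$ to $p$ increases $p^{2/3}$ by at most $\eps^{4/3}\le\eps$.
The same holds for $x(p)^2$, which is $p^{2/3}$ truncated to
$[\smin^2,\smax^2]$. So \eqref{eq.round} gives
$s_i^2\le\rho^2(x_i^2+\eps)$, and since $w_i\le1$,
\[
E(s)\le\rho^2\bigl(E(x)+n\eps\bigr)\le\rho^2(\Econ+3n\eps)
=\rho^2\Bigl(\Econ+\frac1K\Bigr).
\]
Finally, $\Econ\ge1$. Indeed, $z^2\ge3-2/z$ for all $z>0$, so any feasible
speeds spend energy at least $3L-2D=1$ on a path of weight~$L$.
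\end{proof}

\section{Conclusion}
\label{sec.conclusion}

The approximation theorem of~\cite{ABDR} follows from two local rules. When
no path can be inserted, the deadline is met. When no path can be deleted,
the list certifies that the energy is near-optimal. Neither the \VDD model
nor a general optimization algorithm is needed.

The gain is in the proof rather than in the running time: our bound of
$O(n^5K^4)$ steps is crude, and we do not claim that it competes with a
numerical solver. It would be interesting to know whether equally simple
rules can achieve a time polynomial in the instance size and in $\log K$.

\end{document}
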